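\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A short proof of the oracle expansion for covariate-assisted\\ instrumental variable bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instrumental variable restricts the average treatment effect to an interval, whose endpoints are averages over covariates of the Balke-Pearl bounds. Although the endpoints are non-smooth functionals, \citet{levis} showed under a margin condition that their influence function-based estimators agree, up to a higher-order remainder, with an oracle sample average. We give a simpler proof of this theorem, with the same hypotheses and conclusion. The remainder is a sum of products of three kinds, and one elementary inequality bounds them all. The longest step of the original proof, which shows that the active bound is selected consistently, turns out to be unnecessary: the noise from incorrect selection is either negligible or dominated by a term already in the theorem. The proof is self-contained, uses the margin condition once, and yields a finite-sample bound with an explicit rate in place of the $o_\Pb(n^{-1/2})$ term.
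\end{abstract}

\section{Introduction}

Studies of a causal effect must often contend with confounders that were never recorded. An instrumental variable (IV) helps in this situation, but without further structure it determines the average treatment effect (ATE) only up to an interval. For a binary instrument, exposure and outcome, \citet{balke} found the sharp interval. Its lower endpoint is the largest of eight affine functions of observable probabilities, and its upper endpoint is the smallest of eight others.

\citet{levis} apply these bounds within levels of baseline covariates and average the result. Their recommended estimator selects, at each covariate value, the function that appears to be active, and averages the corresponding doubly robust scores. Their main result (Theorem~2 of the arXiv version, whose numbering we follow) expands this estimator around an oracle sample average. It allows any margin exponent, and assumes only $L_2$ consistency of the nuisance estimates.

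There is a sizable literature on expansions of this type. The bias calculation comes from work on plug-in classification \citep{audibert}, and was used by \citet{luedtke} for the value of an optimal treatment rule. \citet[Theorem~4]{kallus} gave a pair of bounds, one for the bias and one for the $L_2$ error of the score, for averages of hinge functions. \citet[Theorem~3.1]{semenova} treated general averaged minima, with margin exponent one and a sup-norm rate of $o(n^{-1/4})$. \citet{benmichael} and \citet{khandamiryan} studied conditional linear programs, the former under sup-norm consistency, while \citet{whitehouse} accommodated ties by passing to a smoothed estimator. For unsmoothed estimators, the usual argument has two parts: the bias is shown to be small, and the estimated influence function is shown to converge to the true one. See \citet{olivas} for a recent instance in an IV model.

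In this paper, we show that the second part can be dropped from the proof of the theorem of \citet{levis}. We compare the noise caused by incorrect selection with the bound on its bias, rather than proving separately that this noise is $o_\Pb(n^{-1/2})$. Trading variance against mean under a margin condition is the familiar source of fast rates in classification \citep{mammen,tsybakov}, and we borrow the idea from there. Our contribution is to observe that it removes a whole step here, and lets the selection error be handled by the same inequality as the ordinary nuisance errors.

Section~\ref{sec:background} sets up notation and recalls the bounds. Section~\ref{sec:main} states the theorem and compares our argument with earlier ones, and Section~\ref{sec:discussion} comments on its scope. Complete proofs, which rely on none of the cited results, are in Appendix~\ref{app:proofs}.

\section{Background}\label{sec:background}

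\subsection{Notation and Assumptions}

We observe $n$ independent draws of $O=(\bX,Z,A,Y)\sim\Pb$, with covariates $\bX$ and binary instrument $Z$, exposure $A$ and outcome $Y$. For a function $f$ of $O$, we write $\Pn f$ for its sample average, $\Pb f=\int f\,d\Pb$ for its mean, and $\|f\|$ and $\|f\|_\infty$ for its $L_2(\Pb)$ and $L_\infty(\Pb)$ norms. The nuisance functions are
\[
\lambda_z(\bX)=\Pb(Z=z\mid\bX),\qquad
\pi_{ya.z}(\bX)=\Pb(Y=y,A=a\mid\bX,Z=z).
\]
We abbreviate the index $ya.z$ to $k$, so that $\sum_k$ runs over the eight triples $(y,a,z)\in\{0,1\}^3$. Arguments of functions are usually suppressed.

\begin{assumption}[Positivity]\label{ass:pos}
There is an $\epsilon>0$ with $\epsilon\le\lambda_1(\bX)\le1-\epsilon$ almost surely.
\end{assumption}

\subsection{Review: The Covariate-Assisted Bounds}

The candidate lower and upper bounds of \citet{balke} are
\[
\begin{array}{c|l|l}
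j&\theta_{\ell,j}&\theta_{u,j}\\ \hline
1&\pi_{11.1}+\pi_{00.0}-1&1-\pi_{01.1}-\pi_{10.0}\\
2&\pi_{11.0}+\pi_{00.1}-1&1-\pi_{01.0}-\pi_{10.1}\\
3&-\pi_{01.1}-\pi_{10.1}&\pi_{11.1}+\pi_{00.1}\\
4&-\pi_{01.0}-\pi_{10.0}&\pi_{11.0}+\pi_{00.0}\\
5&\pi_{11.0}-\pi_{11.1}-\pi_{10.1}-\pi_{01.0}-\pi_{10.0}
 &-\pi_{01.0}+\pi_{01.1}+\pi_{00.1}+\pi_{11.0}+\pi_{00.0}\\
6&\pi_{11.1}-\pi_{11.0}-\pi_{10.0}-\pi_{01.1}-\pi_{10.1}
 &-\pi_{01.1}+\pi_{11.1}+\pi_{00.1}+\pi_{01.0}+\pi_{00.0}\\
7&\pi_{00.1}-\pi_{01.1}-\pi_{10.1}-\pi_{01.0}-\pi_{00.0}
 &-\pi_{10.1}+\pi_{11.1}+\pi_{00.1}+\pi_{11.0}+\pi_{10.0}\\
8&\pi_{00.0}-\pi_{01.0}-\pi_{10.0}-\pi_{01.1}-\pi_{00.1}
 &-\pi_{10.0}+\pi_{11.0}+\pi_{00.0}+\pi_{11.1}+\pi_{10.1}
\end{array}
\]
and the targets of estimation are
\[
\mathcal L=\E\Big\{\max_j\theta_{\ell,j}(\bX)\Big\},\qquad
\mathcal U=\E\Big\{\min_j\theta_{u,j}(\bX)\Big\}.
\]
If $Z$ is a valid instrument given $\bX$, then $[\mathcal L,\mathcal U]$ is the sharp interval for the ATE \citep[Theorem~1]{levis}. This interpretation plays no role below. All we need from the table is that, for $s\in\{\ell,u\}$,
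\begin{equation}\label{eq:affine}
\theta_{s,j}=c_{s,j}+\sum_k m_{s,j,k}\,\pi_k
\qquad\text{with constants } c_{s,j},\,m_{s,j,k}\in\{-1,0,1\}.
\end{equation}

\section{The Oracle Expansion Under a Margin Condition}\label{sec:main}

\subsection{An oracle average}

Let $d_\ell(\bX)$ be an index maximizing $\theta_{\ell,j}(\bX)$, and $d_u(\bX)$ an index minimizing $\theta_{u,j}(\bX)$. Here and below, ties are broken in any measurable way. Define the weighted residuals and the scores
\[
\psi_k=\frac{\one(Z=z)}{\lambda_z}\{\one(Y=y,A=a)-\pi_k\},\qquad
\varphi_{s,j}=c_{s,j}+\sum_k m_{s,j,k}(\pi_k+\psi_k).
\]
By the definition of $\pi_k$ and Assumption~\ref{ass:pos},
\begin{equation}\label{eq:basic}
\E(\psi_k\mid\bX)=0,\qquad |\psi_k|\le1/\epsilon,\qquad
\E(\varphi_{s,j}\mid\bX)=\theta_{s,j},\qquad |\varphi_{s,j}|\le9+8/\epsilon.
\end{equation}
Hence $\Pb\varphi_{\ell,d_\ell}=\mathcal L$ and $\Pb\varphi_{u,d_u}=\mathcal U$. An oracle who knew the nuisance functions could estimate the bounds without bias by $\Pn\varphi_{s,d_s}$. The function $\varphi_{s,d_s}$ is the uncentered influence function that \citet{levis} denote by $\varphi_s(O;\Pb,d_s)$.

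\subsection{Estimation \& Inference}

Let $\wh\pi_k$ and $\wh\lambda_1=1-\wh\lambda_0$ be fitted on a training sample $D$. Substituting them in the definitions above gives $\wh\theta_{s,j}$, $\wh\psi_k$, $\wh\varphi_{s,j}$ and $\wh d_s$. In particular, $\wh d_\ell$ maximizes $\wh\theta_{\ell,j}$ and $\wh d_u$ minimizes $\wh\theta_{u,j}$.\footnote{Section~4.2 of \citet{levis} misprints the latter as a maximizer; their code uses the minimizer.} The estimators are
\[
\wh{\mathcal L}=\Pn\wh\varphi_{\ell,\wh d_\ell},\qquad
\wh{\mathcal U}=\Pn\wh\varphi_{u,\wh d_u}.
\]
Their accuracy depends on the gap between the active candidate and its nearest competitor,
\[
\Delta_s=\min_{j\ne d_s}|\theta_{s,d_s}-\theta_{s,j}|.
\]

\begin{assumption}[Margin condition]\label{ass:margin}
There are constants $\alpha,C>0$ such that $\Pb(\Delta_s\le t)\le Ct^\alpha$ for all $t\ge0$ and $s\in\{\ell,u\}$.
\end{assumption}

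We measure the nuisance errors by
\[
e_\lambda=\|\wh\lambda_1-\lambda_1\|,\qquad
e_\pi=\max_k\|\wh\pi_k-\pi_k\|,\qquad
\delta_s=\max_j\|\wh\theta_{s,j}-\theta_{s,j}\|_\infty,
\]
and write $\lesssim$ for inequality up to a constant depending only on $(\epsilon,\alpha,C)$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:pos} and~\ref{ass:margin} hold, let $D$ be independent of the $n$ observations, and let $\epsilon\le\wh\lambda_1(\bX)\le1-\epsilon$ almost surely. Define $R_\ell$ and $R_u$ by
\[
\wh{\mathcal L}-\mathcal L=(\Pn-\Pb)\varphi_{\ell,d_\ell}+R_\ell,\qquad
\wh{\mathcal U}-\mathcal U=(\Pn-\Pb)\varphi_{u,d_u}+R_u.
\]
Then, for $s\in\{\ell,u\}$ and every $n\ge1$,
\begin{equation}\label{eq:finite}
\{\E(R_s^2\mid D)\}^{1/2}\lesssim
e_\lambda e_\pi+\delta_s^{1+\alpha}
+\frac{e_\lambda+e_\pi}{\sqrt n}+n^{-\frac{1+\alpha}{2+\alpha}}.
\end{equation}
In particular, if $e_\lambda=o_\Pb(1)$ and $e_\pi=o_\Pb(1)$, then
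\begin{equation}\label{eq:asymptotic}
R_s=O_\Pb\big(e_\lambda e_\pi+\delta_s^{1+\alpha}\big)+o_\Pb(n^{-1/2}).
\end{equation}
\end{theorem}

Statement~\eqref{eq:asymptotic} is exactly Theorem~2 of \citet{levis}, where positivity is a standing assumption. Using one $\epsilon$ for both $\lambda_1$ and $\wh\lambda_1$ loses nothing, since we may take the smaller of two constants. Inequality~\eqref{eq:finite} says more: it requires no consistency, and it holds uniformly over all laws and fitted functions that share the constants $(\epsilon,\alpha,C)$. The justification of Wald-type intervals also follows from the proof.

\begin{corollary}\label{cor:wald}
Suppose that all the conditions of Theorem~\ref{thm:main} hold, including consistency, and that $e_\lambda e_\pi+\delta_\ell^{1+\alpha}=o_\Pb(n^{-1/2})$. Then $\sqrt n(\wh{\mathcal L}-\mathcal L)\rightsquigarrow N(0,\sigma^2)$ with $\sigma^2=\mathrm{Var}(\varphi_{\ell,d_\ell})$, and the sample variance of $\wh\varphi_{\ell,\wh d_\ell}$ converges in probability to $\sigma^2$. The analogous statement holds for $\wh{\mathcal U}$.
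\end{corollary}

\subsection{Comparison with Earlier Arguments}

Drop the subscript $s$. An incorrect index can be selected only where $\Delta\le2\delta$, an event of probability $O(\delta^\alpha)$, and each mistake costs at most $2\delta$ in conditional mean. Selection therefore contributes a bias of order at most $\delta^{1+\alpha}$ and a standard deviation of order at most $\delta^{\alpha/2}n^{-1/2}$. Both orders are known; for hinge functions they follow from the sup-norm case of \citet[Theorem~4]{kallus}.

If $\delta=o_\Pb(1)$, as in the results of \citet{semenova} and \citet{benmichael}, the standard deviation is $o_\Pb(n^{-1/2})$. However, $L_2$ consistency does not force $\delta$ to vanish. \citet{levis} instead run a second argument, which proves $\Pb(\wh d\ne d)=o_\Pb(1)$ from the $L_2$ errors. They split this event at an auxiliary threshold, apply the margin condition to one part and Markov's inequality to the other, and remove the threshold with a lemma on convergence in probability. Together with a separate continuity calculation, this gives $L_2$ convergence of the estimated influence function, to which they apply Lemma~2 of \citet{kennedy}.

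We replace that second argument by the numerical inequality
\begin{equation}\label{eq:absorb}
\delta^{\alpha/2}n^{-1/2}\le\max\Big\{\delta^{1+\alpha},\ n^{-\frac{1+\alpha}{2+\alpha}}\Big\}.
\end{equation}
In words, when $\delta\ge n^{-1/(2+\alpha)}$ the noise is covered by the bound on the bias, and otherwise it is $o(n^{-1/2})$. In the proof, this amounts to applying the margin condition once, at $t=\max\{2\delta,n^{-1/(2+\alpha)}\}$.

With no limit left to take, the bias and the empirical process term need not be analyzed separately. We write the remainder once, using the standard doubly robust identity for augmented inverse probability weighting \citep{robins}, and bound each summand by Lemma~\ref{lem:product}. That lemma is the Cauchy--Schwarz inequality combined with the variance calculation that underlies sample splitting \citep{chernozhukov,kennedy}.

\begin{remark}
The proof uses no property of $\wh d$ other than $|\theta_d-\theta_{\wh d}|\le2\delta$. Thus \eqref{eq:finite} holds for any selection rule computed from $D$, with $\|\theta_d-\theta_{\wh d}\|_\infty$ in place of $\delta$. This includes rules that do not converge to $d$, so consistency of selection is not used even implicitly.
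\end{remark}

\section{Discussion}\label{sec:discussion}

We have derived the expansion of \citet{levis} from one identity and one moment inequality. The Balke-Pearl formulas enter only through \eqref{eq:affine}. The same proof therefore covers the averaged maximum or minimum of any finite family of affine functions of the $\pi_k$, with a constant that also depends on the size of the coefficients. It applies fold by fold to cross-fitting with a fixed number of equal folds, since the overall remainder is the average of the remainders in the folds.

The limitations of the original theorem remain. Assumption~\ref{ass:margin} excludes ties of positive probability, and the remainder involves a sup-norm error. \citet{whitehouse} address both issues with a different estimator. We have not revisited the separate results of \citet{levis} on smooth approximations and continuous outcomes.

\appendix

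\section{Proofs of Results in Section~\ref{sec:main}}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Negating the constants in \eqref{eq:affine} turns a minimum into a maximum and changes neither $\Delta_s$ nor $\delta_s$. It thus suffices to treat a maximum, and we drop the subscript $s$. Until the last paragraph we condition on $D$, so the fitted functions are fixed and the observations are still iid. We may assume $e_\pi$ and $\delta$ are finite, as otherwise \eqref{eq:finite} is trivial.

\begin{lemma}\label{lem:product}
If $h$ is a square-integrable function of $\bX$ and $V$ is a bounded function of $O$, then the root mean square of $\Pn(hV)$ is at most
\[
\|h\|\,\big\{\|\E(V\mid\bX)\|+\|V\|_\infty\,n^{-1/2}\big\}.
\]
\end{lemma}

\begin{proof}
The mean of $\Pn(hV)$ is $\E\{h\,\E(V\mid\bX)\}$, which by Cauchy--Schwarz is at most $\|h\|\,\|\E(V\mid\bX)\|$ in absolute value. Its variance is at most $\|hV\|^2/n\le\|h\|^2\|V\|_\infty^2/n$.
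\end{proof}

Since $\Pb\varphi_d=\mathcal L$, we have $R=\Pn(\wh\varphi_{\wh d}-\varphi_d)$. The definition of the residuals gives $\wh\lambda_z\wh\psi_k=\lambda_z\psi_k-\one(Z=z)(\wh\pi_k-\pi_k)$, and therefore
\begin{equation}\label{eq:identity}
\begin{aligned}
\wh\varphi_{\wh d}-\varphi_d
={}&\sum_k m_{\wh d,k}(\wh\pi_k-\pi_k)\times\Big\{1-\frac{\one(Z=z)}{\wh\lambda_z}\Big\}\\
&+\sum_k m_{\wh d,k}(\lambda_z-\wh\lambda_z)\times\frac{\psi_k}{\wh\lambda_z}\\
&+\one(\wh d\ne d)\times(\varphi_{\wh d}-\varphi_d).
\end{aligned}
\end{equation}
Every summand is displayed as $h\times V$, where $h$ depends only on $\bX$, and $\|V\|_\infty\lesssim1$ by \eqref{eq:basic} and $\wh\lambda_z\ge\epsilon$. We apply Lemma~\ref{lem:product} to each.

In the first line, $\|h\|\le e_\pi$ and $\E(V\mid\bX)=(\wh\lambda_z-\lambda_z)/\wh\lambda_z$. The bound is $\lesssim e_\pi(e_\lambda+n^{-1/2})$.

In the second line, $\|h\|\le e_\lambda$ and $\E(V\mid\bX)=0$. The bound is $\lesssim e_\lambda n^{-1/2}$.

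For the third line, put $t=\max\{2\delta,n^{-1/(2+\alpha)}\}$, so that $n^{-1/2}\le t^{1+\alpha/2}$. As $d$ maximizes $\theta_j$ and $\wh d$ maximizes $\wh\theta_j$, almost surely
\[
0\le\theta_d-\theta_{\wh d}\le(\theta_d-\wh\theta_d)+(\wh\theta_{\wh d}-\theta_{\wh d})\le t.
\]
Thus $\wh d\ne d$ implies $\Delta\le t$, and Assumption~\ref{ass:margin} gives $\|h\|\lesssim t^{\alpha/2}$. Also $|\E(V\mid\bX)|=\theta_d-\theta_{\wh d}\le th$. The bound is
\[
\lesssim t^{\alpha/2}\big(t^{1+\alpha/2}+n^{-1/2}\big)
\le2t^{1+\alpha}\lesssim\delta^{1+\alpha}+n^{-\frac{1+\alpha}{2+\alpha}}.
\]
Summing these bounds by the triangle inequality proves \eqref{eq:finite}.

Finally, let $B$ be the right side of \eqref{eq:finite}. Markov's inequality given $D$, averaged over $D$, shows that $|R|>MB$ has probability $\lesssim M^{-2}$ for every $M>0$. Hence $R=O_\Pb(B)$. When $e_\lambda$ and $e_\pi$ are $o_\Pb(1)$, the last two terms of $B$ are $o_\Pb(n^{-1/2})$, because $(1+\alpha)/(2+\alpha)>1/2$. This proves \eqref{eq:asymptotic}. \qed

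\subsection{Proof of Corollary~\ref{cor:wald}}

The limit law follows from \eqref{eq:asymptotic} and the central limit theorem for the bounded variable $\varphi_d$. For the variance, the rate condition gives $t=o_\Pb(1)$, and \eqref{eq:identity} gives
\[
\|\wh\varphi_{\wh d}-\varphi_d\|\lesssim e_\pi+e_\lambda+t^{\alpha/2}=o_\Pb(1).
\]
By Markov's inequality given $D$, it follows that $\Pn\{(\wh\varphi_{\wh d}-\varphi_d)^2\}=o_\Pb(1)$. The sample standard deviations of $\wh\varphi_{\wh d}$ and $\varphi_d$ (with divisor $n$) differ by at most the square root of this quantity, and that of $\varphi_d$ tends to $\sigma$ by the law of large numbers. \qed

\end{document}
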